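# Rotational Equivariance Becomes Identifiable at the Birthday Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant self-supervised learning trains an encoder together with a head that predicts how augmentations rotate the features. Guarantees for this design, such as those of CD-RED, require the training samples to be connected through shared views and the head to be forced to be linear. We ask whether connectivity already forces linear features, and answer the question for $n$ random samples with $m\to\infty$ cyclic latents. Suppose augmentations span a fraction $L<1/2$ of each latent. For a head that reads all augmentation parameters jointly, we prove an all-or-nothing transition at $n_*=L^{-m/2}$, with sharp constant. Below $(1-\varepsilon)n_*$, every assignment of features to the samples is attained at zero equivariance loss. Above $(1+\varepsilon)n_*$, every zero-loss solution is linear on the data. Consequently, connectivity guarantees linear features **exactly when $L\le 1/4$**. For heads that read one parameter each, it does so for every $L<1/2$. The proofs treat equivariance as percolation on the space of augmentation parameters.

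## 1 Introduction

A disentangled representation makes the factors of variation in the data readable from separate features. Equivariant self-supervised learning pursues this goal by requiring augmentations to move features predictably. The movement is often predicted by a learned head (Devillers & Lefort, 2022; Garrido et al., 2023).

Cluster-Dependent Rotational Equivariance for Disentanglement (CD-RED) gives this design a precise geometry. Within a cluster, features lie on a product of circles, and the head predicts one angle per circle. Its analysis uses overlaps between augmented samples twice. Overlaps first force each single-parameter head to be linear. Chains of overlaps then carry this linearity across the cluster.

These two roles need not require the same amount of data. Connectivity asks for enough overlaps at each *sample*, whereas linearity asks for enough overlaps at each *augmentation parameter*. This raises a question: **as the training set grows, which comes first?**

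We show that the order depends on the augmentation strength and on what the head reads. Our contributions are as follows:

- The sharp sample threshold for linear identifiability with a jointly parameterized head. Below it, the loss places no constraint on the training features.
- A guarantee for the axis-wise heads of CD-RED on continuous random latents, where the hypothesis of its own guarantee fails almost surely.
- An exact comparison with connectivity, which changes at augmentation strength $1/4$.

## 2 Preliminary and Related Work

We consider one cluster with $m$ cyclic style latents, rendered into observations by an invertible map. Augmentations translate the latents and span a fixed fraction $L\in(0,1/2)$ of each period. We choose units in which the augmentation window and the latent space are
$$B=[-\tfrac12,\tfrac12]^m,\qquad \mathcal Z=\mathbb R^m/L^{-1}\mathbb Z^m .$$
The training latents $z_1,\dots,z_n$ are independent and uniform on $\mathcal Z$. Put
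$$n_*=L^{-m/2},\qquad p=(2L)^m .$$
"With high probability" (w.h.p.) refers to $m\to\infty$, with $n$ depending on $m$.

Once the radius of each rotation plane is fixed, zero equivariance loss is a separate condition on each angle. A **solution** is a continuous encoder angle $F:\mathcal Z\to\mathbb R/2\pi\mathbb Z$ and a continuous head $g:B\to\mathbb R$, with $g(0)=0$, such that
$$F(z_i+t)\equiv F(z_i)+g(t)\qquad(1\le i\le n,\ t\in B).\tag{1}$$
A **joint** head may depend on all of $t$. An **axis-wise** head for plane $k$ depends only on $t_k$. CD-RED uses axis-wise heads for single-factor augmentations, while the predictors cited in Section 1 read the parameters jointly.

For $i\ne j$, the samples $z_i,z_j$ share a view when $z_i-z_j$ has a representative $s_{ij}\in2B$. This has probability $p$, and we call $s_{ij}$ a **step**. Such pairs are the edges of the **overlap graph**.

The training set is **identifying** if every solution admits $c\in\mathbb R^m$ with
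$$F(z_i)-F(z_j)\equiv c\cdot s_{ij}\quad\text{for every step.}$$
Along any chain of samples, the angle then changes linearly with the latent displacement. When the slope of each plane is a nonzero multiple of its own axis, this is the weak disentanglement of CD-RED (Proposition 6b there).

**Connectivity in invariance.** Overlap between augmented samples is a standard explanation for the clustering of contrastive features (HaoChen et al., 2021; Wang et al., 2022). CD-RED assumes intra-cluster connectivity.

**Linearity in equivariance.** The closest result is Corollary 1 of CD-RED. It makes an axis-wise head linear using incommensurable or arbitrarily small displacements. These must come from training pairs that differ in only one latent, which almost surely do not exist in our model when $m\ge2$. Schmidt et al. (2025) and Klindt et al. (2026) prove linear identifiability for other objectives under distributional or diversity assumptions. To our knowledge, no sample threshold for (1) was known.

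**Periods in a bounded window.** Fine & Wilf (1965) showed how two periods interact on a sufficiently long interval. Simpson & Tijdeman (2003) gave a lattice version for a window containing a body whose edge vectors are $m+1$ periods. Equation (1) also appears, in discrete form, as the ambiguity equation of blind ptychography. There, Fannjiang & Chen (2020) obtain affine phases for designed planar scans, including perturbed rasters with more than 50% overlap.

Our regime is much sparser. Near $n_*$, w.h.p. every step has $\ell_1$-norm at least $m/6$ (Appendix A.2). Hence no zonotope on seven steps fits in $B$, and every overlap has volume at most $e^{-m/6}$.

## 3 Equivariance as Percolation

The first observation is that the encoder can be eliminated. Since $z_i+t=z_j+(t+s_{ij})$, equation (1) gives
$$g(t+s_{ij})-g(t)\equiv F(z_i)-F(z_j)\qquad(t,\ t+s_{ij}\in B).\tag{2}$$
The left side is continuous on a box, so it is a real constant.

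A **move** in a set $A\subset\mathbb R^m$ goes from $t\in A$ to $u\in A$, where $u-t$ represents some $z_i-z_j$ with $i\ne j$. The **orbit** of $t$ in $A$ is the set it reaches by moves.

The second observation is that each $t\in B$ has, in expectation, $n(n-1)L^m\approx(n/n_*)^2$ moves. This suggests a percolation transition at $n_*$. Bounded orbits let the head absorb arbitrary features. Very large orbits return close to themselves and create short periods, which force local linearity.

Two obstacles separate this picture from a proof. Moves are strongly dependent, since each step can be reused throughout its domain. Local linearity also leaves additive constants undetermined, so it does not by itself identify the features.

## 4 Theoretical Results

Fix $\varepsilon\in(0,1)$. Complete proofs are in Appendix A.

### 4.1 Joint Heads

**Proposition 1** (Arbitrary Features). *If $n\le(1-\varepsilon)n_*$, then w.h.p., for every $a\in\mathbb R^n$, there is a smooth solution with $F(z_i)\equiv a_i$ for all $i$.*

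The proof shows that all orbits are bounded, including those of exceptional parameters.

**Proposition 2** (Linear Features). *If $n\ge(1+\varepsilon)n_*$, then w.h.p. the training set is identifying. If $n\ge m^2n_*$, then w.h.p. every solution has $g(t)=c\cdot t$ on all of $B$ for some $c$.*

We first find a large set on which the head has a single slope. For each step $s$, we then construct a continuous path from some $t$ to $t+s$ along which the head has that slope.

### 4.2 Axis-Wise Heads

**Proposition 3** (Axis-Wise Linearity). *If $n\ge mp^{-1/2}$, then w.h.p. every axis-wise solution, in all $m$ planes, has a linear head. In particular, the training set is identifying for these heads.*

Restricting the input of the head thus saves a factor of at least about $2^{m/2}/m$ in sample size.

### 4.3 Connectivity versus Identifiability

**Proposition 4** (The Quarter Law).

1. *If $L\le1/4$, then for every sequence $n\ge2$, the probability that the overlap graph is connected but the training set is not identifying tends to zero. For axis-wise heads, this holds for all $L<1/2$.*
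2. *If $L>1/4$, the range $m^4/p\le n\le(1-\varepsilon)n_*$ is exponentially wide. In this range, w.h.p. the overlap graph is connected, yet a joint head attains every assignment of features at zero loss.*

| Property | Sample size | Precision |
|---|---|---|
| Axis-wise heads are linear | $m(2L)^{-m/2}$ | sufficient |
| Overlap graph is connected | $(2L)^{-m}$ | within a factor $m^4$ |
| Joint heads give linear features | $L^{-m/2}$ | within a factor $1\pm\varepsilon$ |

**Scope.** The results are asymptotic and concern exact solutions on the training set. They do not assert stability under small positive loss. With joint heads, identification is up to linear mixing of the latents. We do not impose the per-plane angle margin of CD-RED, but Remark 1 shows that the failure in Proposition 1 occurs without feature collapse.

## 5 Additional Related Work

**Partial translations.** Orbits of translations between intervals are studied as systems of isometries (Gaboriau et al., 1994) and through the connectedness of discrete planes (Berthé et al., 2013). Our moves form a random, high-dimensional system of this kind.

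**Rigidity on random sets.** Conlon & Gowers (2016) determine, up to a constant, when all Freiman homomorphisms on a random subset of a finite abelian group are affine. Their constraints are exact additive relations among samples. Our samples almost surely satisfy none, and rigidity comes from continuity.

**Proof techniques.** We use sprinkling (Ajtai et al., 1982), Borůvka's merging of components, and averaging in the style of the slice construction of Palais (1961). Lemma 5 and Proposition 3 rest on the Fine–Wilf periodicity idea, which CD-RED also uses.

## 6 Conclusion

With a joint head, rotational equivariance passes from leaving the training features arbitrary to making them linear at $L^{-m/2}$ samples. Connectivity certifies linear features precisely when augmentations span at most a quarter of each latent. Axis-wise heads remove this restriction, which gives a sample-complexity reason to use them.

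## A Proofs and Remarks

### A.1 Preliminary

Throughout, $m$ is large, $\delta=m^{-2}$, and implicit constants may depend on $L$ and $\varepsilon$. We write $|\cdot|$ for volume or cardinality. An $\ell_1$-ball of radius $r$ has volume $(2r)^m/m!$, and
$$|B\cap(B-s)|\le e^{-\|s\|_1}.\tag{3}$$

Almost surely, the following hold.

- **(G1)** The map $w\mapsto\sum_iw_iz_i$ is injective on $\mathbb Z^n$.
- **(G2)** If $u_1,\dots,u_{m+1}\in\mathbb R^m$ represent the images of linearly independent integer vectors, then the first $m$ form a basis and all $m+1$ generate a dense subgroup.

Indeed, the images of linearly independent integer vectors are independent and uniform on $\mathcal Z$. There are countably many choices, and density follows from Kronecker's theorem.

### A.2 Proof of Proposition 1

**Lemma 1** (Bounded orbits permit arbitrary features). *If the orbits in $B^+=(1+2\delta)B$ have uniformly bounded size, then every $a\in\mathbb R^n$ is attained by a smooth real-valued solution.*

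*Proof.* For $t,u$ in one orbit, write $u-t\equiv\sum_i w_iz_i$, where $w$ is unique by (G1). Declare
$$(t,y)\sim(u,\ y+w\cdot a)\qquad\text{on }B^+\times[-\infty,\infty].$$
Only finitely many sequences of moves are needed, and each has a compact domain. So this equivalence relation is closed, and its quotient is compact Hausdorff.

Choose $Y$ larger than every $|w\cdot a|$ that occurs. Urysohn's lemma gives a continuous invariant $\phi\ge0$ that equals $1$ when $y=0$ and vanishes when $|y|\ge Y$. Set
$$g(t)=\frac{\int y\,\phi(t,y)\,dy}{\int\phi(t,y)\,dy}.$$
Invariance gives $g(u)=g(t)+w\cdot a$. Hence $F(z_i+t)=a_i+g(t)$ is well defined and continuous on $\bigcup_i(z_i+B^+)$. Extend $F$ to $\mathcal Z$ by Tietze's theorem.

Convolve $F$ and $g$ with the same mollifier supported in $[-\delta,\delta]^m$. The identity persists on $B$. Finally, subtract $g(0)$ from both functions. ∎

**Lemma 2** (Infinite orbits are rare). *Suppose $\lambda=n^2L^m\le1-\varepsilon$, where $L$ may vary with $m$ and converge in $(0,1/2)$. Then w.h.p. the points with infinite orbit in $B$ have volume at most $m^{-3m}$.*

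*Proof.* Let $\mathcal E$ be the event that all steps have $\ell_1$-norm at least $m/6$. Its complement has probability at most $\lambda(m/3)^m/m!\le\lambda(e/3)^m$. Take an independent uniform $t\in B$. By Markov's inequality, it suffices to prove
$$\Pr(\mathcal E,\ \text{the orbit of }t\text{ is infinite})\le m^{-4m}.\tag{4}$$
Put $Q=\lceil m^{0.01}\rceil$ and $M=\lceil\exp(m^{0.1})\rceil$.

*Step 1: Ears.* For a set $I$ of samples, let $O(I)$ be the orbit of $t$ using only those samples. List it in breadth-first order, breaking ties by sample indices. Start with $I=\emptyset$.

An *ear* starts at one of the first $M$ points of $O(I)$ and makes $k<m^2$ *fresh* moves, each using two new samples. It must then finish in one of two ways:

1. it makes one *half-fresh* move, which uses exactly one new sample;
2. $k\ge1$, and its endpoint admits a move that uses no new sample and does not reverse the last move.

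The new samples are then added to $I$.

Suppose the orbit of $t$ is infinite and $|O(I)|\le M$. Follow an infinite self-avoiding path from its last visit to $O(I)$. Its first move uses a new sample, so it yields either an ear or $m^2$ consecutive fresh moves. Thus one of the following occurs:

- **(a)** fewer than $Q$ ears are followed by $m^2$ fresh moves from a permitted start;
- **(b)** there are $Q$ successive ears;
- **(c)** after at most $Q$ ears, $|O(I)|>M$.

At most $m^3$ samples are involved.

*Step 2: Counting.* A *script* specifies the list position of each start and the sample indices of each move. A nonexistent position is read as $t$. The script *succeeds* if its moves land in $B$.

Given the past, a specified fresh or half-fresh move succeeds with probability $L^m$, and its landing point $x_b$ is then uniform on $B$. For a fresh move from $y$, the shared *view*
$$\zeta_b=z_i+y=z_j+x_b$$
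is uniform on $\mathcal Z$ and independent of $x_b$. Consequently, conditional on success, $x_0=t$, the landing points and the views are independent and uniform.

Summed over indices, a fresh move has weight at most $\lambda$. A half-fresh move has weight at most $2m^3nL^m=e^{-\Omega(m)}$.

Given that the last fresh move succeeds, an ending of type 2 by a step of norm at least $m/6$ has probability at most
$$m^6e^{-m/6}+m^6L^m+2^{-m}.$$
These terms cover endings that use zero, one and two samples of the last pair. They follow from (3), from uniformity of $\zeta_b$, and from the requirement $2x_b-y\in B$, respectively.

Each ear therefore has total weight at most $M\varepsilon^{-1}e^{-\Omega(m)}=e^{-\Omega(m)}$. On $\mathcal E$, cases (a) and (b) have probability at most $2M\lambda^{m^2}+e^{-\Omega(mQ)}$.

If we ignore the finishing condition of type 2, the success probabilities of all scripts with at most $Q$ ears sum to at most $Q(2M/\varepsilon)^Q=e^{o(m)}$. It remains to bound (c), conditional on the success of one script.

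*Step 3: Regularity.* A *form* is an integer combination of the variables $x_b,\zeta_b$, evaluated in $\mathcal Z$. Its norm is the $\ell_1$-norm of its coefficients. Call it *simple* if it has at most $10Q^2$ variables and norm at most $(10M)^{Q+2}$. There are $e^{o(m)}$ simple forms.

For $k\ne0$, a coordinate of $kx_b$ has density at most $\lceil|k|/2\rceil/|k|$ modulo $L^{-1}$. Thus every nonzero form has density at most $1$. Outside probability $e^{o(m)}(2m^{-5})^m$,
$$\text{every nonzero simple form has a value of sup-norm greater than }m^{-5}.\tag{5}$$

For a set $\mathcal T$ of variables, the *outer part* of a form is its part outside $\mathcal T$. A *violation* is a simple form with at most $5Q$ outer variables such that either

- its outer part contains a view, and its value lies in $2B$; or
- its outer part contains no view and has norm at least $2$, and its value lies in $B$.

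Given the variables in $\mathcal T$, a specified form is a violation with probability at most $\max(2L,3/4)^m$. In the first case its value is uniform. In the second, a coefficient of modulus at least $2$ gives probability at most $2/3$ per coordinate. Otherwise two coefficients are $\pm1$, and the triangular density gives at most $3/4$.

Start with $\mathcal T=\emptyset$ and repeatedly add the variables of a violation. A sequence of $Q$ violations exists with probability $e^{-\Omega(mQ)}$. Outside this event, we obtain a set $\mathcal T$ with $|\mathcal T|\le5Q^2$ and no violation.

*Step 4: Regularity excludes (c).* We assign forms recursively.

- Each listed orbit point receives $x_0$ plus the sample differences along its breadth-first path.
- Within an ear, the start keeps this form, and each landing point is its own variable.
- A fresh move from $y$ gives its samples the forms $\zeta_b-y$ and $\zeta_b-x_b$, with *base* $\zeta_b$.
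- A half-fresh sample receives its partner's form plus $\pm(y-x_b)$, and inherits its partner's base.

After $q$ ears, sample forms have norm at most $(10M)^q$. All forms used below therefore meet the norm bound for simplicity.

We claim that, at every stage, the first $M+1$ orbit points have outer part $0$ or $\pm x_b$. Suppose this holds for the starts used so far. Then each sample form minus its base has an outer part with no view and norm at most $2Q+1$.

A step between samples with distinct bases forces both bases into $\mathcal T$, since otherwise its form is a violation. So the outer part of every step has no view and norm at most $4Q+2$. Induction along the breadth-first order now proves the claim, because an orbit point with outer norm at least $2$ would be a violation.

Define the *defect* of a point or step as its value in $\mathbb R^m$ minus the real value of its outer part. Defects add along moves. The point $t$, and fresh steps between consecutive landing points, have defects in $\operatorname{span}\{x_b:x_b\in\mathcal T\}$.

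Every other step is, up to sign, the first move of an ear, or joins samples whose bases lie in $\mathcal T$ or are shared with a half-fresh sample. There are at most $2|\mathcal T|+3Q$ such samples. All defects therefore lie in one subspace of dimension $O(Q^4)$.

The first $M+1$ orbit points thus lie in at most $2m^3+1$ translates of this subspace. By (5), they are $m^{-5}$-separated. Volume comparison bounds their number by
$$(2m^3+1)(1+2m^5)^{O(Q^4)}<M.$$
This excludes (c). Summing the exceptional probabilities proves (4). ∎

*Intuition:* An infinite orbit must keep recruiting samples or keep reusing them. The first is subcritical, and the second needs too many coincidences.

*Proof of Proposition 1.* Rescale and apply Lemma 2 to $(1+4\delta)B$, whose volume tends to $1$. Suppose points $t_k\in B^+$ have orbit sizes in $B^+$ tending to infinity. By compactness, assume $t_k\to t$.

Translating their paths shows that every point within $\delta/2$ of $t$ has an infinite orbit in $(1+4\delta)B$. These points have volume $m^{-2m}$, contradicting Lemma 2. So Lemma 1 applies. ∎

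**Remark 1** (No collapse is needed). The ideal solution is $F_k(z)=2\pi Lz_k$, $g_k(t)=2\pi Lt_k$. Add sufficiently small multiples of solutions from Lemma 1. The full angle map remains a diffeomorphism, the heads stay in $(-\pi,\pi)$, and $\|(g_k(t))_k\|_2\ge\pi L\|t\|_2$. The training features can still be perturbed in every direction.

### A.3 Proof of Proposition 2

A *batch of strength $\beta$* is a homogeneous Poisson process on $\mathcal Z$ with expected size $\sqrt\beta\,n_*$. Its expected number of steps in $R\subset2B$ is $\beta|R|$. We use the following independent batches:

- batch 0, of strength $\beta_0=(1+\varepsilon/2)^2$;
- batch 1, of strength $(\varepsilon/4)^2$;
- $2m^2+1$ *small* batches, of strength $m^{-6}$.

Draw them consecutively from an i.i.d. sequence. W.h.p. they use only its first $n$ points.

An *exploration* of a batch adaptively queries sets $R_1,R_2,\ldots\subset2B$, with all the sets $\pm R_j$ disjoint. The answer to $R_j$ lists the differences of a maximal family of disjoint, previously unused ordered pairs with difference in $R_j$. In the *ideal model*, each answer is instead a fresh Poisson process of intensity $\beta$ on $R_j$.

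**Lemma 3** (Poisson comparison). *If $\beta$, the number of queries and their total volume are polynomially bounded in $m$, then every event about the answers has at most twice its ideal probability.*

*Proof.* Suppose the answers contain $k$ differences in total. They determine $R=\bigcup_jR_j$. The batch contains $k$ disjoint pairs with these differences, and its remaining points have no step in $R$.

The multivariate Mecke formula (Last & Penrose, 2017) evaluates an expected sum over tuples of distinct Poisson points by integrating over the tuple, with the remainder distributed as the original process. It bounds the density of the answers by
$$\beta^k\Pr(\text{a batch has no step in }R).$$
The ideal density is $\beta^ke^{-\beta|R|}$.

Janson's inequality (Janson et al., 2000) says that an independently sampled subset contains no member of a given family with probability at most $e^{-\mu+\Delta}$. Here $\mu$ is the expected number of members contained, and $\Delta$ is the expected number of intersecting pairs of them. It extends to a batch by thinning $N$ uniform points and letting $N\to\infty$. In our case,
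$$\mu=\beta|R|,\qquad\Delta\le4\beta^{3/2}|R|^2/n_*=o(1).\qquad∎$$

For any $R\subset2B$ of polynomial volume, query the larger of its two parts on either side of a coordinate hyperplane. This gives
$$\Pr(\text{fewer than two steps in }R)\le2(1+\mu)e^{-\mu},\qquad\mu=\beta|R|/2.\tag{6}$$

Put $B^-=(1-2\delta)B$ and $K=m^{11}$. Call a finite set *spread* if all sums of two of its points, including doubles, and all differences of distinct points have $\ell_1$-norm at least $m^{0.05}$. By (3), the associated boxes $\pm(B^--x)$ have pairwise intersections of volume at most $e^{-m^{0.05}}$.

Call $x\in B^-$ *fertile* if it reaches every point of a spread set $S(x)$ of size $K$ within $K$ moves in $B^-$, using batch 0.

**Lemma 4** (Fertile points). *There is a constant $\theta>0$ such that a fixed spread set $X\subset B^-$ with $|X|\le m^4$ contains no fertile point with probability at most $2(1-\theta)^{|X|}$. W.h.p. the fertile points have volume at least $1/m$.*

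*Proof.* Grow a breadth-first tree from each root in $X$ in turn, until it dies or has $K$ points. Maintain a spread set $Y$ consisting of all roots and retained points.

At $y$, query those $d\in B^--y$ for which adding $y+d$ keeps $Y$ spread, excluding all other boxes $\pm(B^--y')$ with $y'\in Y$. The query has volume $1-o(1)$. Retain at most $b$ children, discarding any that would destroy spreadness.

In the ideal model, the conditional offspring law converges to that of $\min(\operatorname{Poisson}(\beta_0),b)$, uniformly over the past. For a large constant $b$, it dominates a fixed supercritical law. Each root thus succeeds with conditional probability at least some $\theta>0$. Lemma 3 gives the first claim.

Let $U$ be the fertile set. A set of $\lceil\sqrt m\rceil$ independent uniform points of $B^-$ is spread w.h.p. Hence $\mathbb E(1-|U|/|B^-|)^{\lceil\sqrt m\rceil}\to0$, which gives the second claim. ∎

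Say that $g$ *has slope $c$ at $x$* if $g(u)-c\cdot u$ is constant on $\{u\in B:\|u-x\|_\infty\le\delta/2\}$. By (2),
$$\text{if }x\in B\text{ has a move to a point of }B^-\text{ with slope }c,\text{ then }g\text{ has slope }c\text{ at }x.\tag{7}$$

**Lemma 5** (Large orbits force a slope). *If $x\in B^-$ reaches at least $2^{m^2}$ points within $m^{14}$ moves in $B^-$, then every solution has a slope at $x$.*

*Proof.* Each such point represents $x+\sum_i w_iz_i$ with $\|w\|_1\le2m^{14}$. Divide $B$ into $(10m^3)^m$ cubes of side $\delta/(10m)$. One cube contains more than $(4m^{14}+1)^m$ of the points.

An affine subspace of dimension at most $m$ projects injectively to some $m$ coordinates, so it cannot contain all their vectors $w$. The cube therefore contains points $x_0,\dots,x_{m+1}$ such that (G2) applies to $u_k=x_k-x_0$.

A path in $B^-$ stays in $B$ when shifted by $h$ with $\|h\|_\infty\le\delta$. By (2), each $g(x_k+h)-g(x+h)$ is constant for these $h$. Hence $G(h)=g(x_0+h)$ has constant increments in each direction $u_k$. Subtract a linear function to make the first $m$ increments zero.

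Suppose two points of $[-\delta/2,\delta/2]^m$ differ by an element of $\Lambda=\sum_{k\le m}\mathbb Zu_k$. Rounding the segment between them in this basis joins them by steps $\pm u_k$ within distance $\delta/10$ of the segment. So $G$ agrees on this cube with a continuous $\Lambda$-periodic function.

The $u_{m+1}$-increment of that function is constant on a fundamental parallelepiped, and hence everywhere. Boundedness makes the increment zero, and (G2) makes the function constant. Thus $g$ has a slope at $x_0$, and hence at $x$. ∎

**Lemma 6** (A single slope). *Let $\mathcal X\subset B^-$ have at most $e^{m^2}$ points and depend only on batch 1. W.h.p. there is $V\subset B^-$ with $|V|\ge1/(2m)$ such that each solution has one common slope on $V$ and at the fertile points of $\mathcal X$.*

*Proof.* Condition on batches 0 and 1, with $|U|\ge1/m$. Reveal the small batches one at a time. If $x$ is fertile and $A\subset B^-$ is determined by the past, with $|A|\ge1/(4m)$, then
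$$|A-S(x)|\ge K/(4m)-K^2e^{-m^{0.05}}\ge m^{10}/5 .$$
By (6), except with probability $e^{-m^3}$,
$$\text{two distinct steps of the next batch lead from }S(x)\text{ into }A.\tag{8}$$

*Growth.* Let $U_j$ consist of the fertile points that reach at least $2^j$ points within $j(K+1)$ moves in $B^-$, using batch 0 and the first $j$ small batches. Thus $U_0=U$.

Apply (8) with $A=U_{j-1}$. The two landing points have disjoint orbits under the earlier batches, by (G1), because their coefficients on the new samples differ. So $x\in U_j$. By Fubini's theorem and Markov's inequality, w.h.p. $|U\setminus U_j|\le1/(2m)$ for all $j\le m^2$.

Set $V=U_{m^2}$. Lemma 5 gives a slope at each point of $V$.

*Merging.* Partition $V$ by a grid of side $\delta/2$. There are fewer than $2^{m^2}$ parts, and each solution has one slope on each part.

All parts $P$ except at most one satisfy $|V\setminus P|\ge|V|/2$. Apply (8) to a representative of each such part, with $A=V\setminus P$, and merge the linked parts. By (7), each solution still has one slope on each part. The number of parts minus one is at least halved. A union bound shows that w.h.p. one part remains after $m^2$ batches.

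Finally, apply (8) with $A=V$ to all fertile points of $\mathcal X$, using the last small batch. ∎

Let $\mathcal S$ consist of the vectors in $2B\cap(\delta/2)\mathbb Z^m$ with at least $m/20$ coordinates of modulus at most $0.95$.

**Lemma 7** (Paths next to fertile points). *Fix $s\in\mathcal S$. Batch 1 determines a set $\mathcal X_s\subset B^-$ of at most $m^8$ points such that, with probability at least $1-3e^{-m^3}$, the following holds. There is a sequence in $B$ from some $v$ to $v+s$, with consecutive sup-distances at most $\delta/2$, each of whose points has a move to a fertile point of $\mathcal X_s$.*

*Proof.* Put $T=3\lceil m^{0.9}\rceil$, $D=\lceil m^{0.1}\rceil$ and $\tau=2Dm^{-0.9}$.

*Step 1: Guide polygons.* For $t,t',t''\in B\cap(B-s)$, consider the polygon
$$t\to t'\to t''+s\to t+s.$$
Divide each side into $T/3$ equal parts, giving waypoints $y_0,\dots,y_T$. Extend them by $y_{j+T}=y_j+s$. Consecutive waypoints have sup-distance at most $m^{-0.9}$, and $y_j\in B$ for $-D\le j\le T+D$.

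We fix $2m^3$ such polygons whose waypoints $y_1,\dots,y_T$ together form a spread set. To see that they exist, choose all the corners $t,t',t''$ independently and uniformly. Each relevant sum or difference contains some corner with coefficient of modulus at least $3/T$.

That corner has $k=\lceil m/20\rceil$ independent coordinates of density at most $20$. It lies in a given $\ell_1$-ball of radius $m^{0.99}$ with probability at most $(40m^{0.99})^k/k!$, which is superpolynomially small. Since $3m^{0.99}/T\ge m^{0.05}$, a union bound proves existence.

*Step 2: Compatible steps.* For $\xi\in B^-$, define its *wall set*
$$W(\xi)=\{k:|\xi_k|>\tfrac12-\delta-\tau\}.$$
Explore batch 1, one polygon at a time. At $y_j$, query those $d$ for which $\xi=y_j+d\in B^-$ and:

1. $|W(\xi)|\le m^{0.3}$, and $W(\xi)$ avoids the wall sets already accepted within cyclic index distance $2D$ on this polygon;
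2. $\|\xi\|_1\ge\sqrt m$, and $\|\xi\pm\xi'\|_1\ge\sqrt m$ for every previously accepted $\xi'$ on any polygon;
3. $d$ lies in no other box $\pm(B^--y)$, where $y$ ranges over the spread set of waypoints.

For uniform $\xi$, each coordinate belongs to $W(\xi)$ with probability at most $3\tau$. Condition 1 therefore fails with probability at most
$$3\tau m^{0.7}+12Dm^{0.3}\tau=o(1).$$
Conditions 2 and 3 also remove volume $o(1)$. If the answer is nonempty, accept one step $d_j$, with landing point $\xi_j=y_j+d_j$.

In the ideal model, each index is accepted with conditional probability bounded below by a positive constant. Call a polygon *complete* if every $D$ consecutive indices in $[1,T]$ include at least $m^{0.05}$ accepted ones. By a Chernoff bound, each polygon is complete with conditional probability $1-o(1)$. By Lemma 3, at least $m^3$ polygons are complete, except with probability $2e^{-m^3}$. Keep $m^3$ of them.

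*Step 3: Paths.* On a complete polygon, extend acceptance and $\xi_j$ periodically. For accepted $j$, put
$$C_j=B^--\xi_j+y_j,$$
which contains $y_j$.

If $0<|i-j|\le2D$, then $\|y_i-y_j\|_\infty\le\tau$ and the two wall sets are disjoint. In each coordinate, one of $C_i,C_j$ therefore contains the coordinates of both waypoints. Hence $C_i\cap C_j\ne\emptyset$.

Let $H_j$ be the smallest axis-parallel box containing $y_{j-D},\dots,y_{j+D}$. Pairwise intersecting axis-parallel boxes have a common point. So we can choose
$$v_j\in H_j\cap\bigcap_{i\text{ accepted},\ |i-j|\le D}C_i\qquad(0\le j\le T).$$
These points lie in $B$. By periodicity, we may take $v_T=v_0+s$.

Let $x$ lie on the segment $[v_{j-1},v_j]$. For every accepted $i\in[j-D,j+D-1]\cap[1,T]$, convexity gives
$$x+d_i\in B^-,\qquad\|x+d_i-\xi_i\|_1\le m\tau=O(m^{0.2}).$$
Call these points the *neighbors* of $x$. There are between $m^{0.05}$ and $2D$ of them.

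Place at most $m^4$ test points on each path, including its endpoints, with spacing at most $\delta/2$. Let $\mathcal X_s$ be the set of all their neighbors.

*Step 4: One path works.* Choose one test point on each of the $m^3$ paths. By condition 2, their neighbors form a spread set of size between $m^{3.05}$ and $m^4$. Batch 0 is independent of the construction. By Lemma 4, the probability that every path has a test point with no fertile neighbor is at most
$$m^{4m^3}\cdot2(1-\theta)^{m^{3.05}}\le e^{-m^3}.\qquad∎$$

*Intuition:* A typical parameter has only a few moves. In high dimension, a path can be bent slightly so that all of its points have many.

*Proof of Proposition 2.* First suppose $n\le m^2n_*$. The vectors of $2B$ with fewer than $m/20$ coordinates of modulus at most $0.9$ have volume at most $4^m(0.1)^{0.95m}\le2^{-m}$. Their expected number of steps is at most $m^42^{-m}$, so w.h.p. there are none. Rounding any step $s'$ away from zero to the grid $(\delta/2)\mathbb Z^m$ then gives some $s\in\mathcal S$.

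Since $|\mathcal S|\le(4m^2+1)^m$, Lemma 7 holds w.h.p. for all $s\in\mathcal S$. Apply Lemma 6 with $\mathcal X=\bigcup_s\mathcal X_s$, and let $c$ be the common slope of a solution.

By (7), $g$ has slope $c$ at every point of the sequence from $v$ to $v+s$. The point $v+s'$ lies coordinatewise between these endpoints and within $\delta/2$ of the last. Hence
$$g(v+s')-g(v)=c\cdot s'.$$
By (2), the training set is identifying.

Now suppose $n\ge m^2n_*$. W.h.p. there is room for another independent batch, of strength $m^3$. Take $V$ from Lemma 6, and apply (6) to $V-x$ for every $x\in B\cap(\delta/2)\mathbb Z^m$. Each failure probability is $e^{-\Omega(m^2)}$, so w.h.p. every grid point has a move into $V$. By (7), $g(t)-c\cdot t$ is constant on $B$, and this constant is $g(0)=0$. Identification again follows from (2). ∎

### A.4 Proof of Proposition 3

Fix a coordinate $k$ and split the samples into two halves. An unordered pair gives a step with $|s_k|\le1/2$ with probability $p/2$. These events are pairwise independent, by translation invariance.

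Each half has at least $m^2/17$ such pairs in expectation. By Chebyshev's inequality, it has none with probability at most $17/m^2$. So w.h.p. both halves supply such a step for every $k$.

After reversing steps if necessary, their $k$-th coordinates satisfy $u,v\in(0,1/2]$, and almost surely $u/v\notin\mathbb Q$. Write $g(t)=G(t_k)$. By (2), $G$ has constant $u$-increments and constant $v$-increments on $[-1/2,1/2]$.

Subtract a linear function so that $G$ extends to a continuous $u$-periodic function. Its $v$-increment is constant on $[-1/2,0]$, which covers a period, and hence everywhere. Boundedness makes this increment zero. A continuous function with two incommensurable periods is constant. Thus the original head is linear, and (2) gives identification. ∎

### A.5 Proof of Proposition 4

**Lemma 8** (Connectivity scale). *The overlap graph is w.h.p. disconnected if $2\le n\le3/(2p)$, and w.h.p. connected if $n\ge m^4/p$.*

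*Proof.* Edges are pairwise independent. In the first range, their expected number is at most $3(n-1)/4$. By Chebyshev's inequality, there are at least $n-1$ edges with probability at most $8np/(n-1)\le16p$.

For the second range, use normalized Haar measure and put $\kappa=\mathbf 1_{2B}/p$. Its Fourier coefficients show that convolution with $\kappa$ contracts mean-zero functions in $L^2$ by
$$\rho=\sup_{k\ge1}\frac{|\sin(2\pi kL)|}{2\pi kL}<1 .$$

Fix a sample $z$ and let $w_0=\kappa(\cdot-z)$. Using a new layer of $N=\lceil m/p\rceil$ samples each time, define
$$w_l=\frac1N\sum_{z'\in\text{layer }l}w_{l-1}(z')\,\kappa(\cdot-z').$$
Wherever $w_l>0$, a new sample would be joined to the component of $z$.

Let $\bar w_l=\int w_l$, so that $\mathbb E\bar w_l=1$. Put $v_l=\mathbb E\|w_l-\bar w_l\|_2^2$ and $b_l=\mathbb E\bar w_l^2$. Independence within a layer gives
$$v_l\le\rho^2v_{l-1}+\frac{v_{l-1}+b_{l-1}}m,\qquad b_l\le b_{l-1}+\frac{p(v_{l-1}+b_{l-1})}m,$$
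with $v_0\le1/p$ and $b_0=1$.

Set $\gamma=(1+\rho^2)/2$. For $l=O(m)$, induction yields $v_l\le\gamma^l/p+O(1/m)$ and $b_l\le1+O(1/m)$. Thus some $l=O(m)$ satisfies $\mathbb E\|w_l-1\|_2^2=O(1/m)$. With probability at least $1/2$, the set $\{w_l>0\}$ then has measure at least $2/3$.

For any two samples, half of the remaining samples allow $\Omega(np/m^2)$ independent trials from each. If both have a successful trial, their two sets intersect in measure at least $1/3$. The unused samples miss this intersection with probability $e^{-\Omega(n)}$. A union bound over pairs gives failure probability at most $n^2e^{-\Omega(np/m^2)}=o(1)$. ∎

*Proof of Proposition 4.* If $n\le3/(2p)$, the graph is w.h.p. disconnected. Otherwise, Proposition 3 applies to axis-wise heads. When $L\le1/4$ we have $1/p\ge n_*$, so Proposition 2 also applies to joint heads. This proves the first part.

When $L>1/4$, the ratio $n_*p=(2\sqrt L)^m$ grows exponentially. Lemma 8 and Proposition 1 give the second part. The training set is then not identifying, because the linear assignments on a connected graph are parameterized by $c$ and $F(z_1)$, and so form a null set when $n>m+1$. ∎
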